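\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}{Definition}
\newdefinition{hypothesis}{Hypothesis}
\newdefinition{remark}{Remark}

\def\R{\mathbb{R}}
\def\Exp{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\Var{\mathbb{V}\mathrm{ar}}
\def\O{\mathcal{O}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\p{\mathbf{p}}
\def\s{\mathbf{s}}
\def\bt{\mathbf{t}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bg{\mathbf{g}}
\def\bh{\mathbf{h}}
\def\one{\mathbf{1}}
\def\uph{\mathsf{H}}
\def\Y{\mathsf{Y}}
\def\Z{\mathsf{Z}}
\def\U{\mathsf{U}}
\def\eps{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The Complete Output of the Isolation Random Forest Method\\ Is Inconclusive in Two or More Dimensions}
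\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze what can be certified from the output of the Isolation Random Forest Method (IRF Method), that is, from the vector of expected heights of $n$ data in $\R^d$. Morales, Ram\'irez and Ramos showed with a pair of examples that the expected height of one point does not determine its distance to the other data. We prove that, for every $d\ge2$, the complete output is inconclusive as well. All but a vanishing fraction of the vectors in the cube $[a\log n,b\log n]^n$ have the following property: every configuration of at most $c\log n$ points is contained, arbitrarily far from the remaining points, in a data set whose output is exactly that vector. The admissible range of $a,b$ is optimal up to its endpoints, the size of the configuration is optimal up to a constant factor, and the statement is false on the line. The proof uses a new estimate, valid for every data set: the variance of a height is at most $12d$ times its mean. It also yields a number of trees, independent of $n$, which computes all the expected heights with a given relative error.
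\end{abstract}

\end{frontmatter}

\section{Introduction}

The Isolation Random Forest Method (IRF) of Liu, Ting and Zhou \cite{Liu08,Liu12} is one of the standard tools for unsupervised anomaly detection. It separates the data by random axis-parallel cuts and reports as anomalies the points which, on average, need few cuts to be left alone. The user receives one number per point, its expected height, and draws from these numbers conclusions about which points are far from the others.

Morales, Ram\'irez and Ramos \cite{MRR} showed that such conclusions can fail. Their theorem on the \emph{inconclusiveness of the IRF method} gives, for $d\ge2$, two data sets in which the origin has the same expected height, while its distances to the remaining points differ as much as desired. The theorem concerns one entry of the output and one particular pair of configurations. It leaves room for a quality certificate which compares the heights of all the points, as every quantile threshold does, and for a certificate which holds for most outputs.

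In the present work we rule out both possibilities for the local geometry of large data sets. Our main result, \textsc{Theorem} \ref{main}, prescribes at the same time, and independently of each other, the exact values of all the $n$ expected heights and the exact position of a group of points. The heights may be any vector of a cube with side of order $\log n$, provided that each value is close to many others. The group may be any configuration of $c\log n$ points, or a configuration of polynomial size if one of its coordinates is well spaced. Two companion results prescribe the set of outliers (\textsc{Theorem} \ref{outliers}) and impose any sufficiently large heights on a data set of any size by adding remote points (\textsc{Theorem} \ref{remote}).

Since \cite{MRR}, the theory has advanced in other directions. Pelletier \cite{Pelletier} obtained an analytic expression for the score. He proved that it detects geometrically isolated points, that it acts as a support detector for large samples, and that dense groups of anomalies are masked. Zheng, Zhang, Lyu, Jiang and Zhou \cite{Zheng} gave a closed formula on the line and deduced detection thresholds for several types of anomalies. Jain, Seth and Tomar \cite{Jain} computed the asymptotic mean and the sampling variance of the score for random data on the line. These works go from the data to the heights, whereas we go from the heights to the data. To the best of our knowledge, this inverse problem has not been treated. The mechanism we exploit, the influence of a point along the axis-parallel lines through it, was observed experimentally in \cite{Hariri}. Regarding the number of trees, the criterion in \cite{MRR} rests on a variance estimate for the line, which is carried to $d\ge2$ as a hypothesis. The bound in \cite[Proposition 3.1]{Zheng} holds in every dimension, but asks for a number of trees of order $n^2/\eps^2$ for an absolute error $\eps$.

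The remainder of this section fixes the setting. \textsc{Section} \ref{general} proves the variance and tail estimates, builds data sets with nearly constant output and then establishes the inconclusiveness theorems. \textsc{Section} \ref{line} shows that the condition $d\ge2$ is necessary, and \textsc{Section} \ref{conclusions} collects the conclusions.

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\#E$ for the cardinal of a set, $\pi_j$ for the $j$-th coordinate in $\R^d$ and $\one$ for a vector of ones. Logarithms are natural unless a base is shown. For a finite $A\subseteq\R^d$ we put $I_j(A)=[\min\pi_j(A),\max\pi_j(A)]$ and denote its length by $|I_j(A)|$. As in \cite{MRR}, trees are grown on all the data with no height limit, under the following condition.

\begin{hypothesis}\label{hyp}
A \textbf{data set} is a finite, nonempty, labeled subset of $\R^d$ on which every $\pi_j$ is injective.
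\end{hypothesis}

\begin{definition}[The iTree algorithm and the output \cite{Liu08,Liu12,MRR}]
A \textbf{random cut} of a data set $A$ with $\#A\ge2$ is a pair $\chi=(j,u)$, where $j$ is uniform in $[d]$ and $u$ is uniform in $I_j(A)$. It splits $A$ according to whether $\pi_j<u$ or $\pi_j\ge u$. The iTree of $X$ is obtained by splitting recursively and independently until only singletons remain. The successive sets which contain $\x\in X$ are the \textbf{cells} of $\x$. The \textbf{height} $\uph_\x$ is the number of cuts until the cell is $\{\x\}$. We write $h(\x;X)=\Exp(\uph_\x)$, and the \textbf{output} of the method on $X=\{\x_1,\dots,\x_n\}$ is $\bh(X)=(h(\x_i;X))_{i\in[n]}$.
\end{definition}

The output is unchanged by translations and by positive rescalings of each coordinate. By induction on $n$, it is a continuous rational function of the data as long as their order in each direction is fixed. Hence $\bh$ is continuous on the space of data sets with $n$ points. Every iTree satisfies Kraft's identity $\sum_\x2^{-\uph_\x}=1$, and Jensen's inequality gives
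\begin{equation}\label{kraft}
\sum_{\x\in X}2^{-h(\x;X)}\le1 .
\end{equation}
For real data $x_1<\dots<x_n$ it is known \cite[Theorem 3.5]{Zheng} that
\begin{equation}\label{formula}
h(x_i;X)=\sum_{l<i}\frac{x_{l+1}-x_l}{x_i-x_l}+\sum_{l>i}\frac{x_l-x_{l-1}}{x_l-x_i}.
\end{equation}
The formula applies to collinear data sets in $\R^d$ too, because all directions then induce the same splits with the same probabilities. In particular, the expected height $h_i$ of the $i$-th of $k$ equally spaced collinear points is a sum of two harmonic numbers, and
\begin{equation}\label{equal}
\log k\le\log\big(i(k+1-i)\big)\le h_i\le2+2\log k .
\end{equation}

\section{The General Setting}\label{general}

We begin with estimates which hold for every data set $X\subseteq\R^d$, $d\ge1$. We need them for a variable slightly more general than the height.

\begin{definition}\label{defY}
Let $\x\in W\subseteq X$. Denote by $\Y_W$ the number of cuts until the cell of $\x$ is contained in $W$, so that $\Y_{\{\x\}}=\uph_\x$. For $\x\in A\subseteq X$, let $f(A)$ be the expectation of this number in the iTree of $A$. For any $\chi=(j,u)\in[d]\times\R$, let $A^\chi$ be the set of points of $A$ lying on the same side of $\chi$ as $\x$, and put $G_A(\chi)=f(A)-f(A^\chi)$.
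\end{definition}

If $A\subseteq W$ then $f(A)=0$. Otherwise $f(A)=1+\Exp f(A^\chi)$, that is, $\Exp\,G_A(\chi)=1$ for a random cut of $A$. The next lemma adapts the restriction coupling used in \cite{Guha} for random cut trees.

\begin{lemma}[Monotonicity]\label{mono}
If $\x\in A\subseteq B\subseteq X$, then $f(A)\le f(B)$. In particular, $G_A\ge0$ and $h(\x;A)\le h(\x;B)$.
\end{lemma}

\begin{proof}
We use induction on $\#B$. If $A\subseteq W$ there is nothing to prove. Otherwise let $\chi'=(j,u')$ be a random cut of $B$. Put $u=u'$ if $u'\in I_j(A)$, and draw $u$ uniformly in $I_j(A)$ if not. Then $\chi=(j,u)$ is a random cut of $A$, and $A^\chi\subseteq B^{\chi'}$ almost surely. Since $\#B^{\chi'}<\#B$, we get $f(A)=1+\Exp f(A^\chi)\le1+\Exp f(B^{\chi'})=f(B)$.
\end{proof}

\begin{lemma}\label{moments}
If $A\not\subseteq W$ and $\chi$ is a random cut of $A$, then $\Exp\big(G_A(\chi)^k\big)\le k!\,(6d)^{k-1}$ for every integer $k\ge1$.
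\end{lemma}

\begin{proof}
Define
\[
m_{j,k}(A)=\frac1{d\,|I_j(A)|}\int_\R G_A(j,u)^k\,du ,\qquad M_k=\max_{\x\in A\subseteq X}\ \sum_{j=1}^dm_{j,k}(A),
\]
with $m_{j,k}(A)=0$ when $A\subseteq W$. The integrand vanishes outside $I_j(A)$, so the sum over $j$ is the moment to be bounded, and $M_1=1$.

Let $k\ge2$ and let $A\not\subseteq W$ attain $M_k$. Let $B$ be the cell of $\x$ after a random cut of $A$, and put $\Delta=f(A)-f(B)$. For every $\chi$, \textsc{Lemma} \ref{mono} gives $f(B^\chi)\le f(A^\chi)$, hence $G_B\ge\max\{G_A-\Delta,0\}$. By convexity, $G_B^k\ge G_A^k-k\Delta G_A^{k-1}$, and therefore
\begin{equation}\label{step}
\frac1{d\,|I_j(A)|}\int_\R G_B(j,u)^k\,du\ \ge\ m_{j,k}(A)-k\Delta\,m_{j,k-1}(A).
\end{equation}
Let $\U\in(0,1)$ be the relative position, within its interval, of the cut which produced $B$. Put $\Z_j=1/\max\{\U,1-\U\}$ if that cut has direction $j$, and $\Z_j=1$ otherwise. Then $\Z_j|I_j(B)|\le|I_j(A)|$, so $m_{j,k}(B)$ is at least $\Z_j$ times the left side of \eqref{step}. This includes the case $B\subseteq W$, where both vanish. Moreover,
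\[
\Exp(\Z_j)=1+\frac{2\log2-1}{d}\ge1+\frac1{3d},\qquad\Exp(\Z_j\Delta)\le2\,\Exp(\Delta)=2 .
\]
Taking expectations and adding over $j$, the maximality of $A$ yields
\[
M_k\ \ge\ \Exp\sum_jm_{j,k}(B)\ \ge\ \Big(1+\frac1{3d}\Big)M_k-2kM_{k-1}.
\]
Thus $M_k\le6dk\,M_{k-1}$, and the result follows by induction.
\end{proof}

\begin{theorem}[Variance and Tails]\label{tails}
Let $\Y=\Y_W$ be as in \textsc{Definition} \ref{defY}. Then $\Var(\Y)\le12d\,\Exp(\Y)$. If $\overline\Y$ is the average of $K$ independent copies of $\Y$ and $0<\eps\le1$, then
\begin{align}
\prob\big(\overline\Y\le(1-\eps)\mu\big)&\le e^{-K\eps^2\mu/(48d)} &&\text{for }\mu=\Exp(\Y),\label{lower}\\
\prob\big(\overline\Y\ge(1+\eps)\mu\big)&\le e^{-K\eps^2\mu/(48d)} &&\text{for every }\mu\ge\Exp(\Y).\label{upper}
\end{align}
\end{theorem}

\begin{proof}
Let $X=A_0\supset A_1\supset\cdots$ be the cells of $\x$ and $\Delta_i=f(A_{i-1})-f(A_i)$. The stopping time $\Y$ is bounded and $\sum_{i\le\Y}\Delta_i=\Exp(\Y)$. Hence $\Y-\Exp(\Y)=\sum_{i\le\Y}(1-\Delta_i)$ is a sum of martingale differences. By \textsc{Lemma} \ref{moments} each has conditional variance at most $12d$, which gives the first claim.

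Let $0\le\lambda\le1/(12d)$. Given the past, on the event $i\le\Y$, the conditional mean of $e^{\lambda\Delta_i}$ is at most $1+\sum_{k\ge1}\lambda^k(6d)^{k-1}\le e^{\lambda+12d\lambda^2}$. Since $\Delta_i\ge0$, that of $e^{-\lambda\Delta_i}$ is at most $1-\lambda+6d\lambda^2\le e^{-\lambda+6d\lambda^2}$. Optional stopping for the corresponding exponential supermartingales, as in \cite{Freedman}, gives
\begin{equation}\label{mgf}
\Exp\big(e^{-(\lambda+12d\lambda^2)\Y}\big)\le e^{-\lambda\Exp(\Y)},\qquad
\Exp\big(e^{(\lambda-6d\lambda^2)\Y}\big)\le e^{\lambda\Exp(\Y)}.
\end{equation}
By independence and Markov's inequality, both probabilities in the statement are at most $e^{-K\mu(\eps\lambda-12d\lambda^2)}$. Take $\lambda=\eps/(24d)$.
\end{proof}

\begin{remark}\label{sharpvar}
The factor $12d$ cannot be replaced by anything smaller than $d-1$. Consider the origin together with the points indexed by $(l,i)\in[k]\times[m]$ whose first coordinate is $\Lambda^l+i$ and whose other coordinates equal $\Lambda^{(l-1)m+i}$. In the limit $\Lambda\to\infty$, a cut in direction $1$ removes from the cell of the origin all the points with the largest remaining $l$, and any other cut removes one point. The height of the origin then lies between $\min\{\Z,m\}$ and $\Z$, where $\Z$ is the time of the $k$-th choice of direction $1$. As $m\to\infty$, its mean tends to $kd$ and its variance to $kd(d-1)$.
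\end{remark}

\begin{corollary}[Number of Trees]\label{trees}
Let $\#X\ge2$, $\eps,\delta\in(0,1)$ and $K\ge48d\,\eps^{-2}\log(4/\delta)$. With probability at least $1-\delta$, the average heights over $K$ independent iTrees satisfy $|\overline\uph_\x-h(\x;X)|\le\eps\,h(\x;X)$ for all $\x\in X$ simultaneously.
\end{corollary}

\begin{proof}
By \textsc{Theorem} \ref{tails} and $h(\x;X)\ge1$, the estimate fails at $\x$ with probability at most $2(\delta/4)^{h(\x;X)}\le\delta\,2^{-h(\x;X)}$. Add over $\x$ and use \eqref{kraft}.
\end{proof}

Next we delimit the region where an output can lie.

\begin{definition}\label{defbeta}
We denote by $\beta_d$ the supremum of the numbers $\beta>0$ for which some data set $P\subseteq\R^d$ satisfies $\sum_{\p\in P}e^{-h(\p;P)/\beta}<1$.
\end{definition}

\begin{proposition}\label{range}
For $d\ge2$ we have $\max\{2,\,d/(2\log d)\}\le\beta_d\le12d$. Every data set $X\subseteq\R^d$ with $n$ points satisfies
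\[
\max_\x h(\x;X)\ge\frac{\log n}{\log2},\qquad\min_\x h(\x;X)\le\beta_d\log n .
\]
\end{proposition}

\begin{proof}
The first inequality in \eqref{mgf} with $\lambda=1/(12d)$ gives $\Exp(2^{-\uph_\x})\le\Exp(e^{-\uph_\x/(6d)})\le e^{-h(\x;X)/(12d)}$. Adding over $\x$ and using Kraft's identity, we get $\beta_d\le12d$.

For $k$ equally spaced collinear points and $1<\beta<2$, the sum in \textsc{Definition} \ref{defbeta} is $\O(k^{1-2/\beta})$ by \eqref{equal}. Hence $\beta_d\ge2$. Next, take the $d$ points with coordinates $\pi_j(\x_i)=\Lambda^{(i+j)\bmod d}$. By symmetry they have a common expected height. As $\Lambda\to\infty$ every cut splits off a single point, so this height tends to $\big(1+2+\dots+(d-1)+(d-1)\big)/d\ge d/2$. Hence $\beta_d\ge d/(2\log d)$.

Finally, the bound for the maximum follows from \eqref{kraft}. The bound for the minimum holds because $\sum_\x e^{-h(\x;X)/\beta}\ge1$ for every $\beta>\beta_d$.
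\end{proof}

\subsection{Data Sets with Nearly Constant Output}

For the rest of \textsc{Section} \ref{general} we fix $d\ge2$. Our aim here is to build, for every large $n$ and throughout the range left open by \textsc{Proposition} \ref{range}, data sets whose heights are nearly equal and can be moved independently.

\begin{definition}
A compact set $V\subseteq\R^n$ is \textbf{reachable} if for every $\delta>0$ there is a continuous map $\bv\mapsto X(\bv)$, from $V$ to the data sets with $n$ points, such that $\|\bh(X(\bv))-\bv\|_\infty\le\delta$. A pair $(n,u)$ is \textbf{flat} if $\{u\one\}\subseteq\R^n$ is reachable. It is \textbf{$\eta$-flexible} if $[u-\eta,u+\eta]^n$ is reachable.
\end{definition}

\begin{lemma}[Substitution]\label{subst}
\begin{enumerate}[(i)]
\item Let $P=\{\p_1,\dots,\p_M\}$ vary in a compact family of data sets, and let $C_1,\dots,C_M\subseteq[-\eps,\eps]^d$ be data sets of fixed cardinals. For small $\eps$, the union $X=\bigcup_l(\p_l+C_l)$ is a data set and, uniformly in $P$, in the $C_l$ and in $\z\in C_l$,
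\[
h(\p_l+\z;X)=h(\p_l;P)+h(\z;C_l)+\O(\eps).
\]
\item Let $E_1,\dots,E_M$ be a partition of $[n]$, and let $V_0\subseteq\R^M$ and $V_l\subseteq\R^{E_l}$ be reachable. A compact set $V\subseteq\R^n$ is reachable if there is a continuous $\bg:V\to V_0$ with $(v_i-g_l(\bv))_{i\in E_l}\in V_l$ for all $l$ and $\bv$.
\end{enumerate}
In particular, if $(M,u)$ is flat and $(n_1,u'),\dots,(n_M,u')$ are flat (resp.\ $\eta$-flexible), then $(\sum_ln_l,\,u+u')$ is flat (resp.\ $\eta$-flexible).
\end{lemma}

\begin{proof}
Let $A\subseteq P$ have at least two points, and let $A'$ be the union of the corresponding clusters $\p_l+C_l$. The lengths $|I_j(A)|$ are bounded below, and the endpoints of $I_j(A')$ are within $\eps$ of those of $I_j(A)$. Thus the random cuts of $A$ and $A'$ can be coupled so that, with probability $1-\O(\eps)$, they coincide and pass farther than $\eps$ from every point of $A$. In that case each cluster goes whole to the side of its base point. After at most $M-1$ such steps the two cells are $\{\p_l\}$ and $\p_l+C_l$. Since all the heights are less than $\#X$, (i) follows.

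For (ii), take maps for $V_0$ and the $V_l$ with error $\delta/3$. Their images are compact, so we may shrink the clusters by a common small factor, which does not change their outputs, and apply (i).
\end{proof}

\begin{lemma}\label{small}
The pairs $(2,1)$ and $(3,5/3)$ are flat. There are $s_0,\eta>0$ and $u_4,u_{11}$, depending only on $d$, such that $(4,u_4)$ and $(11,u_{11})$ are $\eta$-flexible and, for all integers $k\ge0$,
\begin{equation}\label{powers}
(2^k,u)\text{ is flat whenever }k\le u\le k+s_0\lfloor k/2\rfloor .
\end{equation}
\end{lemma}

\begin{proof}
Two points always have height one.

\emph{Three points.} If the first cut splits off $\x_i$ with probability $w_i$, then $w_1+w_2+w_3=1$ and the output is $(2-w_1,2-w_2,2-w_3)$. Use the order $\x_1,\x_3,\x_2$ in $\lfloor d/2\rfloor$ directions, and the order $\x_1,\x_2,\x_3$ in $\lfloor d/2\rfloor$ others. If $d$ is odd, let $\x_1$ be the midpoint of $\x_2,\x_3$ in the last direction. Moving the middle point in each of the two groups of directions, $w_2$ and $w_3$ vary affinely and independently, and cover $(1/6,1/2)$. Hence every compact set of such outputs with $w_2,w_3\in(1/6,1/2)$ is reachable. This includes a neighborhood of $\frac53\one$ in the plane $v_1+v_2+v_3=5$.

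\emph{Four points.} Let $\bw\in\R^4$ be small and positive, and let the data span $[0,1]$ in every direction. In direction $1$ use the order $\x_1,\x_2,\x_3,\x_4$, with first gap $dw_1$ and last gap $dw_4$. In the other directions use the order $\x_2,\x_1,\x_4,\x_3$, with first gap $\frac d{d-1}w_2$ and last gap $\frac d{d-1}w_3$. The first cut splits off $\x_i$ with probability $w_i$. Otherwise it separates $\{\x_1,\x_2\}$ from $\{\x_3,\x_4\}$ and all the heights are $2$. If $\x_i$ is split off then, with probability $1-\O(|\bw|)$, its partner has height $2$ and the points of the other pair have height $3$. Every triple has ranges $1-\O(|\bw|)$, so the output extends smoothly to a neighborhood of $\bw=\mathbf 0$, where
\[
\bh=2\cdot\one+L\bw+\O(|\bw|^2),\qquad
L=\begin{pmatrix}-1&0&1&1\\0&-1&1&1\\1&1&-1&0\\1&1&0&-1\end{pmatrix}.
\]
The eigenvalues of $L$ are $1,-1,-1,-3$, and $L\one=\one$. By the inverse function theorem there is a smooth local inverse, and it sends $(2+s)\one$ to $s\one+\O(s^2)$. This vector is positive for $0<s\le s_0$, with a suitable $s_0<1/6$. Thus $(4,2+s)$ is flat for these $s$ and, with $u_4=2+s_0$, a neighborhood of $u_4\one$ is reachable. Repeated substitution of $(2,1)$ and $(4,2+s)$ gives \eqref{powers}.

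\emph{Eleven points.} Split the labels into groups of sizes $3,4,4$ and put $u_{11}=\frac{32}9+\frac23s_0$. For $\bv$ near $u_{11}\one$, let $\bar v$ be the mean of its entries in the first group, and define
\[
w=\tfrac12\big(\bar v-\tfrac83\big),\qquad\bg(\bv)=(1+2w,\,2-w,\,2-w).
\]
Here $w$ is near $\frac49+\frac{s_0}3\in(\frac16,\frac12)$, so $\bg$ takes values in a reachable set of three-point outputs. On the first group, the numbers $v_i-g_1(\bv)$ are near $5/3$ and add up to $5$. On the other two, the numbers $v_i-(2-w)$ are near $u_4$. By \textsc{Lemma} \ref{subst}, a neighborhood of $u_{11}\one$ is reachable.
\end{proof}

From now on $\eta$ is the constant of \textsc{Lemma} \ref{small}, and flexible means $\eta$-flexible.

\begin{proposition}\label{flex}
Let $1/\log2<a<b<\beta_d$. For all large $n$ and every $t\in[a\log n,b\log n]$, the pair $(n,t)$ is flexible.
\end{proposition}

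\begin{proof}
We first obtain the desired number of points up to a bounded factor, and then adjust it exactly.

\emph{Step 1.} By \textsc{Definition} \ref{defbeta} and continuity, there are $\beta>b$ and a data set with at least two points whose expected heights $h_1,\dots,h_m\ge1$ satisfy $\sum_le^{-h_l/\beta}=1$. By \eqref{powers}, there is $u_0$ such that $(2^{\lfloor u\rfloor},u)$ is flat for all $u\ge u_0$. Define
\[
Q(u)=2^{\lfloor u\rfloor}\ \text{ for }u_0\le u<u_0+\max_lh_l,\qquad Q(u)=\sum_{l}Q(u-h_l)\ \text{ for larger }u .
\]
By induction and \textsc{Lemma} \ref{subst} (ii), $(Q(u),u)$ is flat. By the same induction, $C^{-1}\le Q(u)e^{-u/\beta}\le C$ for a constant $C$. Consequently $(M,u)$ is flat for each term $M$ of the sequence
\begin{equation}\label{sequence}
2^kQ(u-k),\qquad k=0,1,\dots,\lfloor u-u_0\rfloor .
\end{equation}
Its first term is at most $Ce^{u/\beta}$, its last term is at least $2^{u-u_0-1}$, and each term is at most $2C^2$ times the previous one. Fix an integer $J\ge2$ with $2^{J-2}\ge2C^2$.

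\emph{Step 2.} For an integer $l\ge0$ put $r=11\cdot3^l$ and $u^*=u_{11}+5l/3$. By substitution, $(r,u^*)$ is flexible. So is $(4\cdot2^k,u^*)$ whenever $k\le u^*-u_4\le k+s_0\lfloor k/2\rfloor$. Fix $l$ so large that this holds for $J+1$ consecutive values of $k$. We obtain a power of two $q$ and an odd number $r$ such that the sizes $q$, $2q$, $2^Jq$ and $r$ are all flexible at the same height $u^*$.

\emph{Step 3.} Put $u=t-u^*$. Since $b<\beta$ and $a\log2>1$, for large $n$ the first term of \eqref{sequence} is below $n/(2q)$ and the last one is above it. Hence some term $M$ satisfies $2qM\le n\le2^{J-1}qM$, and $M$ is large with $n$. Choose $0\le k_1<q$ with $k_1r\equiv n\pmod q$. The integer $e=(n-k_1r)/q-(M-k_1)$ lies in $[0,2^{J-1}M]$. Write $e=(2^J-1)k_2+k_3$ with $0\le k_3<2^J-1$. Then $k_2\le2M/3$, so $k_1+k_2+k_3\le M$. Substitute into the flat pair $(M,u)$ a total of $k_1$ clusters of size $r$, $k_2$ of size $2^Jq$, $k_3$ of size $2q$, and the rest of size $q$. This gives $k_1r+q(M-k_1+e)=n$ points at height $u+u^*=t$.
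\end{proof}

\subsection{The Inconclusiveness of the Complete Output}

A given configuration will be surrounded by points which are remote in the first direction. Its own points must then be separated by the other directions, and the following quantity bounds the cost of doing so.

\begin{definition}
For a data set $S\subseteq\R^d$ and $\s\in S$, let $\tau(\s;S)=h(\pi_2(\s);\pi_2(S))$, which is given by \eqref{formula}. Put $\tau(S)=\max_\s\tau(\s;S)$.
\end{definition}

Let $\#S=N\ge2$, and let $\rho$ be the ratio between $|I_2(S)|$ and the smallest gap of $\pi_2(S)$. In each sum of \eqref{formula} the nearest gap contributes $1$ and, by comparison with an integral, the others contribute at most $\log\rho$. Together with \eqref{kraft}, this gives
\begin{equation}\label{tau}
\log_2N\le\tau(S)\le\min\{N-1,\ 2+2\log\rho\}.
\end{equation}

\begin{lemma}\label{families}
Given a data set $S$ and $\delta>0$, there is $\eps_0>0$ with the following property. Let a data set $X$ be the disjoint union of nonempty sets $F_\s$, $\s\in S$, where $|\pi_2(\x)-\pi_2(\s)|\le\eps_0$ for all $\x\in F_\s$. Then, for every $\x\in F_\s$,
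\[
\Exp(\Y_{F_\s})\le d\,\tau(\s;S)+\delta,\qquad0\le h(\x;X)-h(\x;F_\s)\le d\,\tau(\s;S)+\delta .
\]
\end{lemma}

\begin{proof}
For a cell $A$ of $\x$, let $\widehat A=\{\pi_2(\s'):F_{\s'}\cap A\ne\emptyset\}$ and $\Phi(A)=h(\pi_2(\s);\widehat A)$. By \textsc{Lemma} \ref{mono} on the line, no cut increases $\Phi$. Suppose that $A\not\subseteq F_\s$. With probability $1/d$ the next cut has direction $2$. As in \textsc{Lemma} \ref{subst}, it can then be coupled with a random cut of $\widehat A$ so that, with probability $1-\O(\eps_0)$, they coincide and pass farther than $\eps_0$ from $\widehat A$. A random cut of $\widehat A$ lowers the expected height of $\pi_2(\s)$ by one on average. Therefore $\Phi$ decreases on average by at least $(1-\O(\eps_0))/d$ at each step before $\Y_{F_\s}$, with a constant depending only on $S$. Since $\Phi\ge0$ and $\Phi(X)=\tau(\s;S)$, the first claim follows for small $\eps_0$. The second follows from \textsc{Lemma} \ref{mono}, applied to $F_\s\subseteq X$ and to the cell at time $\Y_{F_\s}$.
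\end{proof}

\begin{definition}
Let $\bt\in\R^n$ and $c>0$. A nonempty set $E\subseteq[n]$ is \textbf{$c$-regular} for $\bt$ if
\[
\#\{l\in E:|t_l-t_i|\le c\}\ge n^{1-c}\qquad\text{for every }i\in E .
\]
The vector $\bt$ is $c$-regular if $[n]$ is $c$-regular for it.
\end{definition}

Constant vectors are $c$-regular, and the property does not depend on the order of the entries. It is also typical. If $\bt$ is uniform in $[a\log n,b\log n]^n$ then, given $t_i$, the number of other entries within $c$ of $t_i$ is binomial with mean of order $n/\log n$. By Chernoff's inequality and a union bound, the $c$-regular vectors fill a fraction $1-o(1)$ of the cube.

\begin{theorem}[Inconclusiveness of the Complete Output]\label{main}
Let $d\ge2$ and $1/\log2<a<b<\beta_d$. There are $c>0$ and $n_0$, depending only on $a,b,d$, such that the following holds for all $n\ge n_0$. Let $\bt\in[a\log n,b\log n]^n$ be $c$-regular, let $S=\{\s_1,\dots,\s_N\}\subseteq\R^d$ be a data set with $\tau(S)\le c\log n$, and let $R>0$. Then there is a data set $X=\{\x_1,\dots,\x_n\}\subseteq\R^d$ such that
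\begin{enumerate}[(i)]
\item $h(\x_i;X)=t_i$ for every $i\in[n]$;
\item $\x_i=\s_i$ for every $i\in[N]$;
\item each $\x_i$ with $i>N$ is at distance greater than $R$ from all the other points of $X$.
\end{enumerate}
By \eqref{tau}, this applies to every $S$ with $N\le c\log n$, and to every $S$ with $\rho\le n^{c/3}$.
\end{theorem}

\begin{proof}
Fix $1/\log2<a'<a$ and $b<b'<\beta_d$. Choose $\gamma>0$ with $a'\le a-3\gamma$ and $b\le(1-2\gamma)b'$. Put
\[
c=\min\{\eta/4,\ \gamma/(5d)\},\qquad k=\lceil n^\gamma\rceil .
\]
Throughout, $n$ is large in terms of $a,b,d$ only. Notice that $N\le2^{\tau(S)}\le n^c$. We shall attach a long ray to each point of $S$, replace each point of the rays by a flexible cluster, and remove the resulting errors with a fixed point argument.

\emph{Step 1: the rays.} Let $P$ consist of the $Nk$ points
\[
\p_{\nu,l}=\s_\nu+l\,(\Lambda^{N+1},\eps,\dots,\eps),\qquad\nu\in[N],\quad0\le l<k .
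\]
Here $\eps>0$ is fixed so that $k\eps$ is smaller than every gap of $S$, in every direction, and than the number $\eps_0$ of \textsc{Lemma} \ref{families} for $\delta=1$. The parameter $\Lambda$ will tend to infinity with everything else fixed. For large $\Lambda$, $P$ is a data set. The points with a common $\nu$ form a \emph{ray}, and those with a common $l$ form a \emph{layer}. Let $\p\in P$, and let $\Y$ be the number of cuts until its cell is contained in its ray. By \textsc{Lemma} \ref{families} and \eqref{equal},
\begin{equation}\label{skeleton}
\Exp(\Y)\le dc\log n+1\le\tfrac\gamma4\log n,\qquad\gamma\log n\le h(\p;P)\le3\gamma\log n .
\end{equation}
We restrict $\Lambda$ to a sequence along which each $h(\p;P)$ has a limit $g_\p$.

Let $\Z$ be the number of cuts until the cell of $\p$ is contained in its layer, and let $\kappa$ be the probability that the cell at that moment is not $\{\p\}$. The ray and the layer of $\p$ meet only at $\p$, so on this event $\Y=\uph_\p$. By \eqref{upper}, \eqref{lower} and \eqref{skeleton},
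\begin{equation}\label{kappa}
\kappa\le\prob\big(\Y\ge\tfrac\gamma2\log n\big)+\prob\big(\uph_\p\le\tfrac12h(\p;P)\big)\le2n^{-\gamma/(192d)} .
\end{equation}

\emph{Step 2: the labels.} Choose a maximal set of entries of $\bt$ with mutual distances greater than $2c$, and call them centers. Assign each label $i$ to a center nearest to $t_i$. This partitions $[n]$ into \emph{classes}. The entries of a class are within $2c\le\eta/2$ of its center. A class contains all the labels whose entries are within $c$ of the center, so it has at least $n^{1-c}$ elements. In particular there are at most $n^c$ classes. We claim that
\begin{equation}\label{box}
\prod_{i\in E}\big[t_i-g-\tfrac\eta2,\ t_i-g+\tfrac\eta2\big]\ \text{ is reachable}
\end{equation}
whenever $E$ lies in one class, $\#E\ge n^{1-2\gamma}$ and $0\le g\le3\gamma\log n$. Indeed, if $y$ is the center, the choice of $\gamma$ gives $a'\log\#E\le y-g\le b'\log\#E$. Then $(\#E,y-g)$ is flexible by \textsc{Proposition} \ref{flex}, and its cube contains the box.

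Since $N+n^c\le Nk$, we can divide each class into parts whose sizes differ by at most one, so that there are exactly $Nk$ parts in total and the labels $1,\dots,N$ lie in different parts. Each part has at least $\lfloor n^{1-c}/(Nk)\rfloor\ge n^{1-2\gamma}$ elements. Index the parts as $E_\p$, $\p\in P$, in such a way that $\nu\in E_{\p_{\nu,0}}$ for $\nu\in[N]$.

\emph{Step 3: the clusters.} Put $V=\bt+[-\eta/2,\eta/2]^n$. By \eqref{box} there are data sets $C_\p=\{\z_i:i\in E_\p\}$, depending continuously on $\bv\in V$ and not on $\Lambda$, such that
\begin{equation}\label{clusters}
|g_\p+h(\z_i;C_\p)-v_i|\le\eta/8,\qquad i\in E_\p .
\end{equation}
Translate $C_{\p_{\nu,0}}$ so that $\z_\nu=\mathbf 0$, and translate the other clusters so that their first coordinates are at least $1$. Define $X(\bv)$ by
\[
\x_i=\p_{\nu,l}+\mathrm{diag}(\Lambda^\nu,\Lambda^{-1},\dots,\Lambda^{-1})\,\z_i,\qquad i\in E_{\p_{\nu,l}} .
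\]
Then (ii) holds. By compactness of $V$, the $\z_i$ are bounded. For the same reason the numbers $|\pi_1(\z_i)|$ with $i>N$, and the gaps within each cluster, are bounded away from zero. Now $\pi_1(\x_i)=l\Lambda^{N+1}+\Lambda^\nu\pi_1(\z_i)+\O(1)$. Comparing powers of $\Lambda$, we see that $|\pi_1(\x_i)-\pi_1(\x_{i'})|\to\infty$ uniformly on $V$ whenever $i>N$ and $i'\ne i$. In the other directions the clusters shrink to distinct values which do not depend on $\Lambda$. Thus, for large $\Lambda$, every $X(\bv)$ satisfies \textsc{Hypothesis} \ref{hyp} and (iii).

\emph{Step 4: the heights.} Fix $i\in E_\p$ and write $X=X(\bv)$. Before time $\Z$, the cell of $\p$ in $P$ meets two layers. Its range in direction $1$ is then at least $\Lambda^{N+1}-\O(1)$, while the clusters lie within $\O(\Lambda^N)$ of their base points. In the other directions its ranges are bounded below, while the clusters lie within $\O(\Lambda^{-1})$ of their base points. Hence the coupling of \textsc{Lemma} \ref{subst} succeeds up to time $\Z$ with probability $1-\O(\Lambda^{-1})$, uniformly on $V$. When it succeeds, the cell of $\x_i$ at time $\Z$ is the union of the clusters based in the cell of $\p$.

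If the latter cell is $\{\p\}$, the expected numbers of further cuts are $h(\z_i;C_\p)$ for $\x_i$ and zero for $\p$. If not, \textsc{Lemma} \ref{mono} bounds them by $h(\x_i;X)$ and $h(\p;P)$. Writing $\sigma=h(\p;P)+h(\z_i;C_\p)$, we obtain
\[
|h(\x_i;X)-\sigma|\le\kappa\big(h(\x_i;X)+\sigma\big)+\O(\Lambda^{-1}).
\]
Since $\kappa\le1/2$, this implies $|h(\x_i;X)-\sigma|\le4\kappa\sigma+\O(\Lambda^{-1})$. For large $\Lambda$, \eqref{clusters} gives $|\sigma-v_i|\le\eta/4$, hence $\sigma\le b\log n+\eta$. By \eqref{kappa}, $4\kappa\sigma\le\eta/8$ for $n\ge n_0$. We may therefore fix $\Lambda$ so that
\begin{equation}\label{approx}
\|\bh(X(\bv))-\bv\|_\infty\le\eta/2\qquad\text{for all }\bv\in V .
\end{equation}

\emph{Step 5: exactness.} By \eqref{approx}, the continuous map $\bv\mapsto\bt+\bv-\bh(X(\bv))$ sends the cube $V$ into itself. Brouwer's theorem gives a fixed point, and there $\bh(X(\bv))=\bt$.
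\end{proof}

\begin{remark}[Absence of certificates]\label{nocert}
Fix $\bt$ as in \textsc{Theorem} \ref{main} and any $N\le c\log n$ labels. If a statement about the positions of those $N$ points follows from the equality $\bh(X)=\bt$, then it is true of every data set with $N$ points. For instance, let $S$ consist of two distant pairs. The ratio between the nearest-neighbor distances of any two chosen points then takes every value in $(0,\infty)$, while none of the $n$ expected heights changes. Looking at a single entry of the output, we recover the inconclusiveness theorem of \cite{MRR} for $n\ge n_0$.
\end{remark}

\begin{remark}[Optimality]\label{optimal}
By \textsc{Proposition} \ref{range}, a constant vector $t\one$ with $t<\log n/\log2$ or $t>\beta_d\log n$ is the output of no data set. Hence the theorem fails for $a<1/\log2$ and for $b>\beta_d$. Next, by \eqref{formula}, $N$ collinear points in a fast geometric progression have a point of expected height arbitrarily close to $N-1$. By \textsc{Lemma} \ref{mono}, the conclusion cannot hold for all $S$ with $N$ points once $N>b\log n+1$.
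\end{remark}

In \textsc{Theorem} \ref{main} most points are far from each other. The output can also be prescribed when the data consist of one tight cluster and scattered outliers, so that the correct classification is beyond doubt.

\begin{theorem}[Prescribed Outliers]\label{outliers}
Let $d,a,b,c$ be as in \textsc{Theorem} \ref{main}, let $n$ be large and let $\bt\in[a\log n,b\log n]^n$. Suppose that $\Omega\subseteq[n]$ and its complement are both $c$-regular for $\bt$. For every $R>0$ there is a data set $X$ with $\bh(X)=\bt$ such that $\{\x_i:i\notin\Omega\}$ has diameter less than $1$, and each $\x_i$ with $i\in\Omega$ is at distance greater than $R$ from all the other points.
\end{theorem}

\begin{proof}
Divide $\Omega$ into at most $n^c$ classes as in Step 2 above. Take one point for each class, equally spaced on a line. By \eqref{equal}, their expected heights, increased by one, lie in $[0,3\gamma\log n]$. Then \eqref{box} and \textsc{Lemma} \ref{subst} (ii) show that $\prod_{i\in\Omega}[t_i-1-\eta/2,\,t_i-1+\eta/2]$ is reachable. The same holds for the complement of $\Omega$.

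Take maps for these two boxes with error $\eta/4$. Scale the first by $\eps$ and the second by $\eps^2$, and substitute them into a fixed data set of two points. For small $\eps$, \textsc{Lemma} \ref{subst} (i) gives \eqref{approx}, and Step 5 gives a data set with output $\bt$. By compactness, the points labeled by $\Omega$ are at distance at least a constant times $\eps$ from all others, while the remaining ones have diameter $\O(\eps^2)$. Dilate by $\eps^{-3/2}$ and take $\eps$ small.
\end{proof}

For example, let $\bt$ be the arithmetic progression from $a\log n$ to $b\log n$, and let $\Omega$ be the one percent of the labels with the \emph{largest} heights. The points which the method regards as most normal are then exactly the outliers.

Finally, if the heights of the added points are left free, neither regularity nor a bound on the size of $S$ is needed.

\begin{theorem}[Prescribed Heights on an Arbitrary Set]\label{remote}
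Let $d\ge2$, let $S=\{\s_1,\dots,\s_N\}\subseteq\R^d$ be any data set, and let $t_i>d\,\tau(\s_i;S)+1$ for $i\in[N]$. For every $R>0$ one can add at most $\sum_i(t_i+1)$ points, each at distance greater than $R$ from all the others, so that the resulting data set $X$ satisfies $h(\s_i;X)=t_i$ for all $i\in[N]$.
\end{theorem}

\begin{proof}
Put $m_i=\lfloor t_i\rfloor+1$. Choose $\delta>0$ such that $V_i=[t_i-d\,\tau(\s_i;S)-\delta,\ t_i]$ lies in $(1,m_i)$ for all $i$. For $\bv\in V=\prod_iV_i$ define $\theta_i$ by $v_i=1+(m_i-1)(1-\theta_i)$. It stays in a compact subset of $(0,1)$. Let $X(\bv)$ be the union of the collinear sets
\[
F_i=\{\s_i\}\cup\big\{\s_i+\Lambda^i\theta_i^{\,l}\,(1,\eps,\dots,\eps):0\le l<m_i\big\}.
\]
By \eqref{formula}, $h(\s_i;F_i)=v_i$. For large $\Lambda$, the first coordinate of each added point differs by more than $R$ from those of all the other points, uniformly on $V$. Then, for small $\eps$, every $X(\bv)$ is a data set to which \textsc{Lemma} \ref{families} applies. It gives $0\le h(\s_i;X(\bv))-v_i\le d\,\tau(\s_i;S)+\delta$. Thus $\bv\mapsto\big(t_i+v_i-h(\s_i;X(\bv))\big)_{i\in[N]}$ maps $V$ continuously into itself, and a fixed point gives the result.
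\end{proof}

\section{The 1D Setting}\label{line}

In this section we show that \textsc{Theorems} \ref{main} and \ref{remote} have no counterpart on the line. There, remote points shift all the heights of a configuration by nearly the same amount.

\begin{proposition}\label{oned}
Let $S\subseteq X\subseteq\R$ be data sets and let $D$ be the diameter of $S$. Suppose that every point of $X\setminus S$ is at distance at least $R>D$ from $S$. Then, for all $x,y\in S$,
\[
\big|\big(h(x;X)-h(y;X)\big)-\big(h(x;S)-h(y;S)\big)\big|\le\frac{2D}R .
\]
\end{proposition}

\begin{proof}
No point of $X\setminus S$ lies between two points of $S$. Let $z_0=\max S$, and let $z_1<z_2<\cdots$ be the points of $X$ to its right. By \eqref{formula}, they contribute $\varphi(x)=\sum_{l\ge1}(z_l-z_{l-1})/(z_l-x)$ to $h(x;X)-h(x;S)$. For $x\le z_0$,
\[
0\le\varphi'(x)\le\sum_{l\ge1}\frac{z_l-z_{l-1}}{(z_l-z_0)^2}\le\frac1R+\int_R^\infty\frac{du}{u^2}=\frac2R .
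\]
By symmetry, the contribution of the points to the left has derivative in $[-2/R,0]$. The sum of the two contributions has Lipschitz constant at most $2/R$ on the convex hull of $S$, which proves the claim.
\end{proof}

The set $S=\{0,1,2\}$ has output $(3/2,2,3/2)$. Hence no points added at distance greater than $8$ can make its three heights equal.

\section{Conclusions and Final Discussion}\label{conclusions}

The results can be summarized as follows.
\begin{enumerate}[(i)]
\item For $d\ge2$, the inconclusiveness found in \cite{MRR} for one height extends to the \textbf{complete output}. Every regular vector of the cube is exactly compatible with every configuration of $c\log n$ points (\textsc{Theorem} \ref{main}), and with every regular division of the labels into a cluster and its outliers (\textsc{Theorem} \ref{outliers}).

\item \textsc{Theorem} \ref{main} is \textbf{optimal} in the range of heights up to its endpoints, in the size of an arbitrary configuration up to a constant factor (\textsc{Remark} \ref{optimal}), and in the dimension (\textsc{Proposition} \ref{oned}).

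\item The output itself is easy to approximate. The \textbf{variance} of a height is at most $12d$ times its mean, which is the correct order in $d$ (\textsc{Theorem} \ref{tails}, \textsc{Remark} \ref{sharpvar}). A \textbf{number of trees} independent of the data gives a uniform relative error (\textsc{Corollary} \ref{trees}).
\end{enumerate}
Some questions remain open.
\begin{enumerate}[(i)]
\setcounter{enumi}{3}
\item We have located $\beta_d$ only within a factor of order $\log d$, and we have not computed $c$ and $n_0$. We do not know how far the regularity of $\bt$ can be relaxed.

\item Our data sets combine widely different scales, so the results do not exclude guarantees under statistical assumptions, such as those of \cite{Pelletier}. It would be of interest to describe the possible outputs when the ratio of scales is bounded, and when the trees use subsampling or a height limit.
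\end{enumerate}

\end{document}
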